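# Perfect Secrecy from infinite counters with finitely additive priors: the golden ratio limit

Claude

*Autonomous unpublished manuscript*

## Abstract

De Valroger proposed to draw secrecy from « Deep Randomness », whose ultimate source is an infinite counter with unknown starting date. We ask how much secret key such counters can provide. We model a counter by a translation-invariant, hence only finitely additive, prior on the integers, and we require security for every choice of such priors. Two partners and a passive unlimited opponent read private counters in a fixed public order. The partners then exchange public messages of unbounded length. For every order of the readings, we determine exactly the largest size of a perfectly secret key, and we prove a strong converse. A secret bit can be obtained if and only if the partners read in the order $A,B,A$ or $B,A,B$ with no reading by the opponent in between. In the best order, $n$ readings give $n\log_2\varphi-O(\log n)$ secret bits, where $\varphi$ is the golden ratio. The effect disappears if there are only finitely many transcripts, or if one partner's prior is countably additive.

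Two parties with independent private coins cannot create a secret by public discussion. The article [1] suggests that this could change if the law of their randomness were itself unknowable. It describes ignorance by invariance under a group, following Jaynes [6], and it builds its generators on unbounded counters. However, its formal assumption concerns finite groups only, and does not cover the counters.

Here the invariance principle is applied to the counters themselves, and no restriction is placed on the opponent's strategies. The result concerns this mathematical model. No physical realization is claimed.

## I. Introduction

**The security property**

The legitimate partners $A$ and $B$ output keys $K_A,K_B$ in a finite alphabet $\mathcal K$. The opponent $\xi$ obtains a view $V$. The key is $(\varepsilon,\varepsilon')$-secure if, for every function $\psi$ with values in $[0,1]$,

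$$\mathbf P(K_A\ne K_B)\le\varepsilon,\qquad \mathbf E[\psi(V,K_A)]\le \mathbf E\Big[\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\psi(V,k)\Big]+\varepsilon'. \tag{SP}$$

It is *perfect* if $\varepsilon=\varepsilon'=0$. In ordinary probability, the second condition is the usual bound on the statistical distance to a uniform key independent of $V$.

**Shannon's barrier and earlier work**

Shannon's impossibility theorem [3] was extended to public discussion by Maurer [4] and by Ahlswede and Csiszár [5]. De Valroger [1], [2] seeks to avoid it by allowing the opponent only certain symmetrized strategies. We take the question from those articles, but we use none of their theorems.

Secrecy over infinite domains has been studied before. Chor and Kushilevitz [7], then Phan and Vaudenay [8], proved impossibility results for encryption over countable domains. The closest work in spirit is that of Csirmaz [9], who uses a construction of Tardos to realize every access structure with non-measurable recovery functions. Here every function is allowed for all parties, and the axiom given up is countable additivity. We know of no earlier study of key agreement in this setting.

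**Prior probabilities for an infinite counter**

A *prior* is a finitely additive probability $\mu$ defined on all subsets of $\mathbb N=\{1,2,\dots\}$. Every bounded function can be integrated against it. If the starting date of a counter is entirely unknown, Jaynes' principle asks that $\mu(F+1)=\mu(F)$ for all $F\subset\mathbb N$. We call such a prior *invariant*. Invariant priors exist by the Hahn–Banach theorem. They give mass $0$ to finite sets, as in de Finetti's fair lottery on the integers [10].

**The security model**

A *schedule* is a public word $w=w_1\cdots w_n$ over $\{A,B,\xi\}$. At time $i$, the party $w_i$ privately reads a value $z_i$ on its counter. Whatever the earlier values, $z_i$ follows the prior $\mu_{w_i}$ of that party. With the sequential rule of Dubins and Savage [11], the mean of a bounded function is therefore

$$\mathbf M_w[F]\triangleq\int\!\cdots\!\int F(z_1,\dots,z_n)\,d\mu_{w_n}(z_n)\cdots d\mu_{w_1}(z_1),$$

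the last reading being integrated first. We write $z_A,z_B,z_\xi$ for the readings of the three parties.

The partners then run an ordinary interactive protocol on the inputs $z_A$ and $z_B$. They use independent private coins and exchange finite strings, with no bound on the lengths or on the number of rounds. The protocol must stop almost surely on every input. The view of $\xi$ is $V=(t,z_\xi)$, where $t$ is the transcript. The expectation $\mathbf E$ is obtained by averaging over the coins and then applying $\mathbf M_w$.

Nothing is known about the priors except their invariance. We therefore call a **protocol** $(\varepsilon,\varepsilon')$-secure if (SP) holds **for all invariant priors** $\mu_A,\mu_B,\mu_\xi$.

**Example 1:** let $w=ABA$. Finite sets are negligible, so $z_1<z_2<z_3$ with probability $1$. The partner $A$ tosses a coin and publishes either $z_1$ or $z_3$. The partner $B$ recovers the coin by comparing the message with $z_2$. In both cases $\xi$ sees one integer of law $\mu_A$, so the coin is a perfect key.

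**Example 2:** let $w=AB\xi A$. The opponent can now make the same comparison as $B$. We will see that no other protocol produces a perfect bit either.

Section II defines a combinatorial number $N(w)$. Section III presents a protocol with $N(w)$ keys and states that it is optimal. Section IV discusses which features of the model are needed, and Section V draws the conclusion about the rate. Annex 1 proves the main theorems, using a structure lemma proved in Annex 2.

## II. Notations and first considerations

For a set $S$ of positions, $z_S$ and $w_S$ denote the corresponding subtuple and subword.

**Proposition 1.**

*(i) For invariant priors, $z_1<\dots<z_n$ with probability $1$.*

*(ii) $\mathbf M_w[F(z_S)]=\mathbf M_{w_S}[F]$.*

*(iii) $\mathbf M_w[f(z_A)g(z_B)h(z_\xi)]=\mathbf M_w[f]\,\mathbf M_w[g]\,\mathbf M_w[h]$.*

*(iv) If the weights $q_j\ge0$ are summable and the functions $F_j$ are uniformly bounded, then $\int\sum_jq_jF_j\,d\mu=\sum_jq_j\int F_j\,d\mu$.*

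■ For (i), the set $\{z_{i+1}\le z_i\}$ is finite when $z_i$ is fixed. For (ii), integrating an absent variable has no effect. For (iii), each integration acts on one factor only. For (iv), the series converges uniformly. ■

By (iii), the readings of the three parties are independent. We also use the standard factorization of private-coin protocols. For fixed readings, the probability of the transcript $t$ and the keys $k,l$ has the form

$$a_{z_A}(t,k)\,b_{z_B}(t,l),\qquad 0\le a,b\le1. \tag{1}$$

The classical impossibility argument reduces to the following remark. If $a,b\ge0$ are functions on $\mathcal K$ and $k^*$ maximizes $a$, then

$$\sum_l a(k^*)b(l)\ \ge\ \sum_k a(k)b(k). \tag{2}$$

**The number $N(w)$**

A *run* of $w$ is a maximal interval of equal letters. A *stretch* is a maximal interval without the letter $\xi$. A set $S$ of positions is *admissible* if it contains all the positions of $\xi$. Its *profile* lists the number of its elements in each run. For a word $u$, let $\Pi(u)$ be the set of profiles of the admissible sets $S$ with $w_S=u$. We define

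$$N(w)\triangleq\max_u|\Pi(u)|.$$

For instance $N(ABA)=2$, because $u=A$ has the profiles $(1,0,0)$ and $(0,0,1)$. On the other hand $N(AB\xi A)=1$.

## III. Presentation of the protocol and of its optimality

Fix a word $u$ and take as key alphabet a nonempty set $\mathcal K\subset\Pi(u)$. For $\kappa\in\mathcal K$, let $S(\kappa)$ be the set of profile $\kappa$ that uses the earliest positions of each run. Let $s_1<\dots<s_d$ be its positions that belong to the partners, and put $s_0=0$. The word $u$ alone determines $d$, the owner of each $s_i$, and the stretch containing it.

***Step 1 – Reading:*** *the counters are read according to $w$. Steps 2 and 3 are then performed for $i=1,\dots,d$.*

***Step 2 – Publication:*** *the owner of $s_i$ draws $s_i$ from its conditional law given $s_1,\dots,s_{i-1}$, computed for a uniform $\kappa\in\mathcal K$. He publishes the value $z_{s_i}$, but not the position $s_i$.*

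***Step 3 – Location:*** *the other partner counts his own readings that are smaller than the published value. He deduces the run containing $s_i$, and takes for $s_i$ the first position of that run after $s_{i-1}$.*

***Step 4 – Output:*** *each partner outputs the profile determined by $s_1,\dots,s_d$.*

If Step 3 gives an impossible result, the partner completes the protocol with default values.

**Theorem 1.**

*This protocol produces a perfect key for all invariant priors. Hence a perfect protocol exists for every alphabet with at most $N(w)$ elements.*

The main result is that no protocol does better.

**Theorem 2.**

*For every protocol with schedule $w$ and every $\delta>0$, there is an invariant prior $\mu$ with the following property. When $\mu_A=\mu_B=\mu_\xi=\mu$, the opponent can compute from $V$ and private coins a list $\mathcal L$ of at most $N(w)$ keys such that*

$$\mathbf P(K_A\in\mathcal L)\ \ge\ \mathbf P(K_A=K_B)-\delta .$$

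*Consequently, every $(\varepsilon,\varepsilon')$-secure protocol satisfies $(1-\varepsilon-\varepsilon')\,|\mathcal K|\le N(w)$.*

The idea, made rigorous in the annexes, is as follows. A general protocol may hash the readings, add noise to them, or combine them in any way. We construct a prior for which every reading is either revealed, at least in its order of magnitude, or is no more useful than a private coin. The opponent can find the revealed readings and their owners. He then lacks only their profile, and he proposes one key for each possible profile.

**Theorem 3.**

*(i) $N(w)\ge2$ if and only if some stretch of $w$ contains $ABA$ or $BAB$ as a subsequence.*

*(ii) Among the schedules with $n$ readings by the partners, $N(w)$ is largest for the alternating schedule $ABAB\cdots$. With $\varphi=(1+\sqrt5)/2$, its value $N_n$ satisfies*

$$N_n=\max_{0\le d\le n}\binom{\lfloor (n+d)/2\rfloor}{d},\qquad \frac{\varphi^n}{n+1}\le N_n\le\varphi^n .$$

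The values of $N_1,\dots,N_{10}$ are $1,1,2,3,4,6,10,15,21,35$.

**Parallel with threshold and card protocols**

Comparing a public number with a private threshold is the device of Cover's guessing game [12]. Hiding the origin of a published value recalls the card protocols of Fischer, Paterson and Rackoff [13], where a dealer provides correlated hands and the secret is the holder of a card. Here there is no dealer. The holder of each published value is known, and the secret is the time at which it was read.

## IV. Discussion about the counter model

In the next result, the priors are arbitrary and are fixed in advance.

**Theorem 4.**

*Fix any priors, any protocol and any $\delta>0$. The opponent can guess $K_A$ with probability at least $\mathbf P(K_A=K_B)-\delta$ in each of the following cases:*

*(i) the set of possible transcripts is finite;*

*(ii) $\mu_A$ or $\mu_B$ is countably additive;*

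*(iii) no letter $A$ of $w$ is adjacent to a letter $B$, and $\mu_\xi$ vanishes on finite sets.*

■ (i) By (1) and Proposition 1 (iii), the law of $(t,K_A,K_B)$ is $\bar a(t,k)\bar b(t,l)$, where $\bar a=\mathbf M_w[a]$ and $\bar b=\mathbf M_w[b]$. The opponent maximizes $\bar a(t,\cdot)$, and (2) applies.

(ii) By Proposition 1 (iv), the countably additive integrations can be performed first. If $\mu_A$ is countably additive, this replaces $a_{z_A}$ by $\bar a$ in (1), and (2) applies again. If $\mu_B$ is, it replaces $b_{z_B}$ by $\bar b$. The opponent then draws his guess proportionally to $\bar b(t,\cdot)$. This guess and $K_B$ have the same joint law with $K_A$.

(iii) We use induction on the length of $w$. An initial letter $\xi$ can be ignored. If $w$ has no letter $\xi$, one partner has no reading and (ii) applies. Otherwise $w=A^d\xi w'$ or $B^d\xi w'$. For $x\in\mathbb N^d$, freeze the first $d$ readings at $x$. For a randomized strategy $\sigma$ of the opponent in the schedule $w'$, let $G(\sigma,x)$ be his success probability minus the agreement probability.

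Fix $e\in\mathbb N$ and a distribution $q$ on $\{1,\dots,e\}^d$. Drawing $x$ from $q$ with private coins gives a protocol for $w'$. By induction, $\sup_\sigma\sum_xq(x)G(\sigma,x)\ge0$. The vectors $G(\sigma,\cdot)$ form a convex set, so the minimax theorem gives a strategy $\sigma_e$ with $G(\sigma_e,x)\ge-\delta$ on all of $\{1,\dots,e\}^d$. The opponent uses $\sigma_e$, where $e$ is his first reading. With probability $1$, this reading exceeds all the coordinates of $x$. ■

By (i), counters give nothing against an unrestricted opponent when messages come from finite alphabets and rounds are bounded. By (ii), they cannot be replaced by ordinary independent sources. The resource behind Theorem 1 is the classical failure of Fubini's theorem for finitely additive measures. For ordinary independent variables, with $z_1$ and $z_3$ of the same law, the event $z_1<z_2<z_3$ has probability at most $1/4$.

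The bound of Theorem 2 cannot hold for each invariant prior separately. Take an injection $c:\mathbb N^r\to\mathbb N$ and $r$ successive readings of an invariant prior, and put $j=c(z_1,\dots,z_r)$. A uniform integer in $[2^j,2^{j+1})$ has an invariant law, because $j$ exceeds any given bound with probability $1$. This integer determines the $r$ readings. With its law as $\mu_A$, the schedule $ABA$ emulates $A^rBA^r$, and $N(A^rBA^r)\ge r+1$.

## V. Conclusion and further directions

The article [1] ends by asking for the best number of secret bits per transmitted bit. In the counter model the messages have unbounded length, and the natural cost is instead the number of readings. For this cost, Theorems 1 to 3 give the exact answer.

**Corollary.**

*Over all schedules and all protocols that are perfect for every choice of invariant priors,*

$$\sup\ \frac{\log_2|\mathcal K|}{\text{number of readings by the partners}}=\log_2\frac{1+\sqrt5}{2}=0.694\ldots$$

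*Allowing fixed errors with $\varepsilon+\varepsilon'<1$ does not increase the asymptotic rate.*

We leave two questions open. Does $N(w)=1$ rule out secrecy for every fixed choice of priors? Theorem 4 (iii) proves this for invariant priors when each stretch is a single run. What replaces the golden ratio when three or more partners want a common key?

## VI. Annex 1: Proofs of Theorems 1, 2 & 3

**Proof of Theorem 1**

■ By Proposition 1 (i), we may assume that $z$ is increasing. The number counted at Step 3 is then the number of positions of the receiver before $s_i$. Two runs of the sender in the same stretch are separated by a position of the receiver, so this number identifies the run of $s_i$. Since $S(\kappa)$ uses the earliest positions of each run, Step 3 finds $s_i$.

Thus, for each increasing $z$, the two keys are equal and uniform. When the key is $\kappa$, the view is the tuple $z_{S(\kappa)}$, written in an order that depends only on $u$. Proposition 1 (ii) gives

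$$\mathbf E[\psi(V,K_A)]=\frac1{|\mathcal K|}\sum_\kappa\mathbf M_w\big[\psi(z_{S(\kappa)},\kappa)\big]=\mathbf M_u\Big[\frac1{|\mathcal K|}\sum_\kappa\psi(\cdot,\kappa)\Big].$$

The right side is unchanged when $\psi$ is replaced by its average over the key. This proves (SP) with $\varepsilon=\varepsilon'=0$. ■

**The Revealed Readings lemma**

Let $[\mathbb N]^d$ be the set of increasing $d$-tuples, identified with $d$-element sets. Let $C$ be a finite set of labels, each having an arity $n_c\ge0$. An *array* is a family indexed by

$$I\triangleq\{(c,m):c\in C,\ m\in[\mathbb N]^{n_c}\}.$$

A *block sequence* $p=(p_1,p_2,\dots)$ consists of finitely supported probability distributions on $\mathbb N$, with $\max\operatorname{supp}p_r<\min\operatorname{supp}p_{r+1}$. *Blocking* a vector-valued array $f$ by $p$ gives the array

$$f^p_{c,m}\triangleq\sum_{j_1,\dots,j_d}p_{m_1}(j_1)\cdots p_{m_d}(j_d)\,f_{c,(j_1,\dots,j_d)},\qquad d=n_c .$$

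**Lemma 1. (Revealed Readings lemma)**

*Let $\mathcal V$ be countable, let $f$ be an array bounded in $\ell^1(\mathcal V)$, and let $\eta>0$. There are a block sequence $p$ and numbers $R(\alpha|v)\ge0$, indexed by $v\in\mathcal V$ and finite $\alpha\subset\mathbb N$, such that $\sum_\alpha R(\alpha|v)\le1$ and:*

*(a) $\displaystyle\sum_v\Big(1-\sum_{\alpha\subset m}R(\alpha|v)\Big)|f^p_{c,m}(v)|\le\eta$ for all $(c,m)\in I$;*

*(b) $\displaystyle\sum_vR(\alpha|v)\,|f^p_{c,m}(v)-f^p_{c,m'}(v)|\le\eta$ whenever $m_S=m'_S=\alpha$ for some set $S$ of positions.*

The proof is given in Annex 2.

**Proof of Theorem 2**

■ Let $n$ be the length of $w$, and let $\eta>0$. The constants in $O(\eta)$ depend only on $n$ and $|\mathcal K|$.

**Part 1: the prior.** Let $U_j$ be the uniform law on the integers of $[2^j,2^{j+1})$. Take the labels $(k,l)\in\mathcal K^2$, all of arity $n$. Let $f_{(k,l),m}(v)$ be the probability that $(V,K_A,K_B)=(v,k,l)$ when the readings are ordinary independent variables of laws $U_{m_1},\dots,U_{m_n}$. Lemma 1 provides $p$ and $R$.

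The laws $\nu_r\triangleq\sum_jp_r(j)U_j$ have finite and disjoint supports. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$\mu(F)\triangleq\lim_{r\to\mathcal U}\nu_r(F).$$

This prior is invariant, since $|\nu_r(F+1)-\nu_r(F)|\le2^{-r}$.

For any $m\in\mathbb N^n$, increasing or not, let $P_m(v,k,l)$ be the law of $(V,K_A,K_B)$ for independent readings of laws $\nu_{m_1},\dots,\nu_{m_n}$. Write $P_m(v)$ for its marginal. For increasing $m$ we have $P_m(\cdot,k,l)=f^p_{(k,l),m}$. By (1), there is a factorization with one factor per party:

$$P_m(v,k,l)=\tilde a_{m_A}(v,k)\;\tilde b_{m_B}(v,l)\;\gamma_{m_\xi}(v). \tag{3}$$

For a tuple of any length $d$, write $\operatorname{Lim}_m\triangleq\lim_{m_1\to\mathcal U}\cdots\lim_{m_d\to\mathcal U}$. Variables that do not occur in the function can be dropped from this limit. Only *sparse* tuples contribute to it, meaning those with $m_1>3n$ and $m_{i+1}-m_i>3n$. Finite sums commute with limits, so for bounded $\theta$,

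$$\mathbf E[\theta(V,K_A,K_B)]=\operatorname{Lim}_m\sum_{v,k,l}\theta(v,k,l)P_m(v,k,l).$$

Put $\|F\|_\alpha\triangleq\sum_{v,k,l}R(\alpha|v)|F(v,k,l)|$. We always have $\sum_\alpha\|P_m\|_\alpha\le1$. For increasing $m$ and $m'$, Lemma 1 gives

$$\sum_{\alpha\subset m}\|P_m\|_\alpha=1-O(\eta), \tag{4}$$

$$\|P_m-P_{m'}\|_\alpha=O(\eta)\quad\text{if } m_S=m'_S=\alpha. \tag{5}$$

**Part 2: replacing the hidden readings.** Let $\alpha$ be sparse and let $|S|=|\alpha|$. We place $\alpha$ at the positions of $S$, and complete it to a tuple $m=m(\alpha,S)$ as follows. Let $i\notin S$.

- If the run of $i$ meets $S$, put $m_i=m_s+(i-s)$, where $s$ is the nearest position of $S$ in that run (the left one in case of a tie).
- Otherwise put $m_i=q+n+i$, where $q$ is the largest element of $\alpha$ placed in an earlier run, or $0$ if there is none.

By sparseness, this tuple is increasing. When $\alpha$ and the profile of $S$ are fixed, its entries in a run depend only on the part of $S$ in that run. Write $P_{\alpha,S}\triangleq P_{m(\alpha,S)}$.

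The sets with a given profile $\kappa$ are obtained by independent choices in the different runs. By (3), for each $v$, the sum

$$Q_{\alpha,\kappa}(v,k,l)\triangleq\sum_{S\text{ of profile }\kappa}P_{\alpha,S}(v,k,l)$$

is therefore a function of $k$ times a function of $l$. By (2), there is a key $k^*(\alpha,\kappa,v)$ such that

$$\sum_lQ_{\alpha,\kappa}\big(v,k^*(\alpha,\kappa,v),l\big)\ \ge\ \sum_kQ_{\alpha,\kappa}(v,k,k). \tag{6}$$

Next, let $S$ omit a position $i$ of $\xi$, and let $m$ be sparse. Replacing $m_i$ by $m_i+1$ gives a law carried by a disjoint set of views. Hence (5) yields $\|P_m\|_{m_S}=O(\eta)$.

It follows that, for any functions $\theta_\alpha(v,k,l)\in[0,1]$,

$$\mathbf E\Big[\sum_\alpha R(\alpha|V)\,\theta_\alpha(V,K_A,K_B)\Big]=\sum_{S\text{ admissible}}\ \operatorname{Lim}_{\alpha\in[\mathbb N]^{|S|}}\|\theta_\alpha P_{\alpha,S}\|_\alpha+O(\eta). \tag{7}$$

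Indeed, the left side equals $\operatorname{Lim}_m\sum_\alpha\|\theta_\alpha P_m\|_\alpha$. By (4), we may keep only the sets $\alpha=m_S$. We have just seen that the non-admissible $S$ may be dropped. By (5), we may replace $P_m$ by $P_{m_S,S}$. The term of index $S$ then depends only on $m_S$.

**Part 3: the owners of the revealed readings are visible.** We claim that, if $|S|=|S'|$ and $w_S\ne w_{S'}$, then

$$\operatorname{Lim}_\alpha\sum_vR(\alpha|v)\min\big(P_{\alpha,S}(v),P_{\alpha,S'}(v)\big)=O(\eta). \tag{8}$$

Consider increasing $n$-tuples $m,m'$ with $m_S=m'_{S'}=\alpha$ and no other common entry. In each gap of $\alpha$, including the two outer ones, let the entries of $m$ precede those of $m'$. Then $m$, $m'$ and $\alpha$ occupy fixed positions in the increasing tuple $\tilde m=m\cup m'$. By (5), it suffices to prove that

$$\operatorname{Lim}_{\tilde m}\sum_vR(\alpha|v)\min\big(P_m(v),P_{m'}(v)\big)=0 .$$

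Since $w_S\neq w_{S'}$, an element $q$ of $\alpha$, of fixed rank, belongs to a party $X$ in $m$ and to another party in $m'$. Let $m^\circ$ have the entries of $m'$ at the positions of $X$, and those of $m$ elsewhere. Let $m^\bullet$ be the opposite mixture. Then $q$ does not occur in $m^\circ$. By (3),

$$P_m(v)P_{m'}(v)=P_{m^\circ}(v)P_{m^\bullet}(v),$$

which is the cut-and-paste identity of communication complexity [14]. The Cauchy–Schwarz inequality gives

$$\sum_vR(\alpha|v)\min\big(P_m(v),P_{m'}(v)\big)\le\sqrt{\rho(\tilde m)},\qquad\rho(\tilde m)\triangleq\|P_{m^\circ}\|_\alpha .$$

Now replace the variable $q$ by $L$ consecutive variables $q_1<\dots<q_L$, and evaluate $\rho$ at each of them. The tuple $m^\circ$ stays the same while the sets $\alpha$ are distinct, so these $L$ values sum to at most $1$. Each has iterated limit $\operatorname{Lim}\rho$. Thus $\operatorname{Lim}\rho\le1/L$ for every $L$, and (8) follows.

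**Part 4: the opponent.** Given $v$, the opponent draws $\alpha$ with probability $R(\alpha|v)$. Among the admissible sets of size $|\alpha|$, he chooses $\hat S$ maximizing $P_{\alpha,S}(v)$. He outputs

$$\mathcal L(\alpha,v)\triangleq\{k^*(\alpha,\kappa,v):\kappa\in\Pi(w_{\hat S})\}.$$

He outputs the empty list if no $\alpha$ is drawn, if $\alpha$ is not sparse, or if no such $\hat S$ exists. The list has at most $N(w)$ elements.

For an admissible $S$ of size $|\alpha|$ and profile $\kappa$,

$$\mathbf 1[k\in\mathcal L(\alpha,v)]\ \ge\ \mathbf 1[k=k^*(\alpha,\kappa,v)]-\mathbf 1[w_{\hat S}\ne w_S].$$

Apply (7) to the left side. The last term contributes $O(\eta)$ by (8), since $P_{\alpha,S}(v)\le P_{\alpha,\hat S}(v)$. For the first term, we group the sets $S$ by profile and use (6). We obtain

$$\mathbf P(K_A\in\mathcal L)\ \ge\sum_{S\text{ admissible}}\operatorname{Lim}_\alpha\big\|\mathbf 1[k=l]\,P_{\alpha,S}\big\|_\alpha-O(\eta).$$

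By (7) with $\theta_\alpha=\mathbf 1[k=l]$, and by (4), the sum is $\mathbf P(K_A=K_B)+O(\eta)$. Taking $\eta$ small proves the first assertion.

Finally, let $\psi(v,k)$ be the probability that $k$ is listed on the view $v$. Then $\sum_k\psi(v,k)\le N(w)$. For a secure protocol, (SP) gives $1-\varepsilon-\delta\le N(w)/|\mathcal K|+\varepsilon'$ for every $\delta>0$. ■

**Proof of Theorem 3**

■ (i) The word $u$ determines how many letters $A$ and $B$ are selected in each stretch. If every stretch has at most two runs, it therefore determines the profile. If a stretch has three consecutive runs, selecting a single partner position in the first or in the third gives two profiles with the same word.

(ii) Deleting the letters $\xi$ preserves perfect security, by Proposition 1 (ii). By Theorems 1 and 2, it cannot decrease $N(w)$. So assume that $w$ has no letter $\xi$, and let $u$ have length $d$.

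Represent a profile $\kappa\in\Pi(u)$ by the positions $s_1<\dots<s_d$ of $S(\kappa)$. Each $s_i$ begins a run of the letter $u_i$ in the suffix of $w$ following $s_{i-1}$. If $j_i$ such runs are skipped, then $s_i-s_{i-1}\ge2j_i+1$. The integers $j_i\ge0$ determine $\kappa$, and their sum is at most $(n-d)/2$. Hence

$$|\Pi(u)|\le\binom{\lfloor(n+d)/2\rfloor}{d}.$$

Equality holds when $w$ and $u$ both alternate and begin with $A$. In that case we are counting the sequences in $\{1,\dots,n\}$ with all gaps $s_i-s_{i-1}$ odd, which is Terquem's classical problem.

Let $G_n$ be the number of such sequences of all lengths. Distinguishing whether a sequence starts at $1$ gives $G_n=G_{n-1}+G_{n-2}$, with $G_0=1$ and $G_1=2$. Thus $(n+1)N_n\ge G_n\ge\varphi^n$. Conversely, put $a=\lfloor(n+d)/2\rfloor$. Since $\varphi^{-1}+\varphi^{-2}=1$, the binomial theorem gives $\binom ad\le\varphi^{d+2(a-d)}\le\varphi^n$. ■

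## VII. Annex 2: Elementary arrays and their application to the Revealed Readings lemma

Lemma 1 is an analogue, for probability laws, of the canonical Ramsey theorem of Erdős and Rado [15]. For exactly symmetric systems, a related decomposition is Tsankov's theorem on non-singular actions of Roelcke precompact non-archimedean groups [16]. Our arrays have no symmetry, and we need one bound for all the tuples of an infinite sequence. The proof uses a disjointification in the manner of Kadec and Pełczyński [17], a limit experiment in the manner of Le Cam [18], and the following theorem.

**Theorem (Komlós [19]).** *On a finite measure space, every sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function.*

The averages of this subsequence over the ranks in $(2^r,2^{r+1}]$ have the same limit, and they are given by a block sequence. Countably many uniformly bounded sequences on $\Omega$ can be treated at once, by working on $\Omega\times\mathbb N$ with the weight $2^{-s}$ on the $s$-th copy.

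**Elementary arrays**

A real array $e$ is *elementary with root $\alpha$* if $e_{c,m}=0$ whenever $\alpha\not\subset m$, and if otherwise $e_{c,m}$ depends only on $c$ and on the positions of $\alpha$ in $m$. For a finitely supported measure $\pi\ge0$ on $I$, of total mass $|\pi|$, put

$$\Delta_\pi(g)\triangleq\inf_{e\text{ elementary}}\ \sum_{s\in I}\pi(s)\,|g_s-e_s|.$$

This function is positively homogeneous, depends on finitely many coordinates, and satisfies

$$|\Delta_\pi(g)-\Delta_\pi(g')|\le\sum_s\pi(s)|g_s-g'_s|. \tag{9}$$

An elementary array remains elementary when it is truncated at $\pm M$. Hence, for $\pi,\pi'$ carried by a finite set $J$,

$$|\Delta_\pi(g)-\Delta_{\pi'}(g)|\le2\,\|\pi-\pi'\|_1\max_{s\in J}|g_s|. \tag{10}$$

**Lemma 2.**

*Let $(\Omega,\lambda)$ be $\sigma$-finite, let $f$ be an array bounded in $L^1(\lambda)$, and let $\delta>0$. There is a block sequence $p$ such that, for every finitely supported $\pi\ge0$,*

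$$\int\Delta_\pi\big(f^p(\omega)\big)\,d\lambda(\omega)\le\delta|\pi| .$$

■ By homogeneity, a change of density allows us to assume $\lambda(\Omega)\le1$. Two successive blockings form a blocking, and passing to a subsequence is a blocking. We may therefore perform these operations freely, renumbering each time. The conclusion also passes to subsequences of $p$, because an elementary array remains elementary when restricted to an infinite subset of $\mathbb N$.

We use induction on $n=\max_cn_c$. For $n=0$, every array is elementary with empty root. Let $n\ge1$ and $\eta=\delta/(3n+1)$. We use the convention $\max\emptyset=0$.

**Part 1: limits.** After blocking, we can extend $f$ to all shorter tuples $\tau$, with the same $L^1$ bound, so that

$$f_{c,(\tau,j)}\to f_{c,\tau}\quad\text{almost everywhere as }j\to\infty,\qquad|\tau|<n_c .$$

To do so, treat the lengths $|\tau|=n-1,\dots,0$ in turn. Apply Komlós' theorem to the countably many sequences $(f_{c,(\tau,j)})_j$, define $f_{c,\tau}$ as their limits, and block everything by the resulting block sequence. Fatou's lemma preserves the bound. The convergences already obtained survive, since blocking takes a fixed finite average in $\tau$, and an average over larger and larger values in $j$.

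Introduce new labels $(c,i)$, for $1\le i\le n_c$, of arity $i-1$. Let $I'$ be their index set. For each $j$, define an array on $I'$ by

$$h^j_{(c,i),\tau}\triangleq f_{c,(\tau,j)}-f_{c,\tau}\quad\text{if }\max\tau<j,$$

and by $0$ otherwise. Each coordinate of $h^j$ tends to $0$ almost everywhere. Writing $m_{<i}=(m_1,\dots,m_{i-1})$, we have

$$f_{c,m}=f_{c,\emptyset}+\sum_{i=1}^{n_c}h^{m_i}_{(c,i),m_{<i}}. \tag{11}$$

**Part 2: disjoint supports.** After passing to a subsequence, there is a measurable partition $D_0,D_1,\dots$ of $\Omega$ such that, for all $c$, all $j\ge1$ and all $s\in I'$,

$$\int_{\Omega\setminus D_0}|f_{c,\emptyset}|\,d\lambda\le\eta,\qquad\int_{\Omega\setminus D_j}|h^j_s|\,d\lambda\le\eta. \tag{12}$$

We choose $j_1<j_2<\cdots$ recursively. Let $H_r$ be the finite sum of the functions $|h^{j_r}_{(c,i),\tau}|$ with $\tau\subset\{j_1,\dots,j_{r-1}\}$. It tends to $0$ in measure as $j_r\to\infty$. We can thus choose $j_r$ so that $G_r=\{H_r>\eta/2\}$ satisfies

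$$\int_{G_r}\Big(\sum_c|f_{c,\emptyset}|+H_1+\dots+H_{r-1}\Big)d\lambda\le2^{-r}\eta .$$

Put $D_r=G_r\setminus\bigcup_{r'>r}G_{r'}$, and let $D_0$ be the rest of $\Omega$. The integral of $H_r$ outside $D_r$ is at most $\eta/2+\sum_{r'>r}2^{-r'}\eta\le\eta$. The integral of $|f_{c,\emptyset}|$ outside $D_0$ is at most $\sum_r2^{-r}\eta$. After renumbering, this is (12). It remains valid for further subsequences if the discarded sets are added to $D_0$.

**Part 3: a limit array.** Enumerate $I'=\{s_1,s_2,\dots\}$ and put $F_j=\sum_q2^{-q}|h^j_{s_q}|$. Let $\lambda_j$ be the image of the measure $F_j\lambda$ under the map $h^j/F_j$, which takes values in the compact metrizable space $\Omega'=\prod_q[-2^q,2^q]$. The masses of the $\lambda_j$ are bounded, so a subsequence converges weakly to a finite measure $\lambda'$.

Let $h^\infty$ be the array of coordinate functions on $\Omega'$. Along this subsequence, for every continuous positively homogeneous function $\Theta$ of finitely many coordinates,

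$$\int\Theta(h^j)\,d\lambda=\int\Theta\,d\lambda_j\ \longrightarrow\ \int\Theta(h^\infty)\,d\lambda'. \tag{13}$$

In particular, $h^\infty$ is bounded in $L^1(\lambda')$. We restrict all the arrays, including $h^\infty$, to this subsequence.

**Part 4: induction.** The arities of $h^\infty$ are at most $n-1$. The induction hypothesis gives a block sequence $p$ such that $\int\Delta_\pi((h^\infty)^p)\,d\lambda'\le\eta|\pi|$ for all $\pi$ on $I'$.

We apply (13) to $\Theta(g)=\Delta_\pi(g^p)$. By (10), the convergence is uniform over the probability measures $\pi$ carried by any fixed finite set. We now thin out $p$. Once $r-1$ terms have been kept, we choose the next one so far out that

$$\int\Delta_\pi\big((h^j)^p\big)\,d\lambda\le2\eta|\pi| \tag{14}$$

for all $j\in\operatorname{supp}p_r$ and all $\pi$ carried by the indices with $\max\tau<r$. This is possible because these indices are finite in number and involve only the terms already kept.

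**Part 5: assembly.** Define

$$g_{c,m}\triangleq\mathbf 1_{D_0}f_{c,\emptyset}+\sum_{i=1}^{n_c}\sum_jp_{m_i}(j)\,\mathbf 1_{D_j}\,(h^j)^p_{(c,i),m_{<i}} .$$

By (11) and (12), $\|f^p_{c,m}-g_{c,m}\|_1\le(n+1)\eta$. Given $\pi$ on $I$, define measures $\pi_r$ on $I'$ by

$$\pi_r\big((c,i),\tau\big)\triangleq\pi\{(c,m):m_{<i}=\tau,\ m_i=r\}.$$

Then $\pi_r$ is carried by the indices with $\max\tau<r$, and $\sum_r|\pi_r|\le n|\pi|$.

On $D_0$, the array $g(\omega)$ is elementary with empty root. On a set $D_j$ with $j$ in no support of $p$, it is zero. Now let $\omega\in D_j$ with $j\in\operatorname{supp}p_r$. Then $g_{c,m}(\omega)$ vanishes if $r\notin m$, and equals $p_r(j)(h^j)^p_{(c,i),m_{<i}}(\omega)$ if $m_i=r$.

Let $e'$ be an elementary array on $I'$, with root $\alpha'$. In computing $\Delta_{\pi_r}$ we may assume $\max\alpha'<r$, because otherwise $e'$ agrees with the zero array on the support of $\pi_r$. Put $e_{c,m}=p_r(j)\,e'_{(c,i),m_{<i}}$ if $m_i=r$, and $e_{c,m}=0$ if $r\notin m$. This array is elementary with root $\alpha'\cup\{r\}$. Therefore

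$$\Delta_\pi(g(\omega))\le p_r(j)\,\Delta_{\pi_r}\big((h^j)^p(\omega)\big).$$

Integrating and using (14), we get

$$\int\Delta_\pi(g)\,d\lambda\le\sum_r\sum_jp_r(j)\,2\eta|\pi_r|\le2n\eta|\pi|.$$

By (9), $\int\Delta_\pi(f^p)\,d\lambda\le(3n+1)\eta|\pi|=\delta|\pi|$. ■

**Proof of Lemma 1**

■ Take $p$ from Lemma 2, with the counting measure on $\mathcal V$ and $\delta=\eta/4$. The families $R\ge0$ with $\sum_\alpha R(\alpha|v)\le1$ form a convex set, compact in the product topology. The left sides of (a) and (b) are affine and continuous in $R$. By compactness, it suffices to satisfy finitely many of the conditions. By the minimax theorem, it then suffices to satisfy any given convex combination of them.

Given such a combination, build $\pi$ as follows. Each condition (a) puts its weight on $(c,m)$. Each condition (b) puts its weight on both $(c,m)$ and $(c,m')$. Then $|\pi|\le2$, so $\sum_v\Delta_\pi(f^p(v))\le\eta/2$. We can therefore choose elementary arrays $e(v)$, with roots $\alpha(v)$, such that

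$$\sum_v\sum_s\pi(s)\,|f^p_s(v)-e_s(v)|\le\eta. \tag{15}$$

Let $R(\cdot|v)$ be the point mass at $\alpha(v)$. A point $v$ contributes to (a) only if $\alpha(v)\not\subset m$, and then $e_{c,m}(v)=0$. It contributes to (b) only if $\alpha(v)=\alpha$, and then $e_{c,m}(v)=e_{c,m'}(v)$. By the triangle inequality, the convex combination is at most the left side of (15). ■

## References

[1] T. de Valroger, « Perfect Secrecy under Deep Random assumption », arXiv:1507.08258.

[2] T. de Valroger, « Practical Implementation of a Deep Random Generator », arXiv:1712.09333.

[3] C. E. Shannon, « Communication theory of secrecy systems », Bell Syst. Tech. J. 28, 1949.

[4] U. M. Maurer, « Secret key agreement by public discussion from common information », IEEE Trans. Inf. Theory 39, 1993.

[5] R. Ahlswede and I. Csiszár, « Common randomness in information theory and cryptography, I: Secret sharing », IEEE Trans. Inf. Theory 39, 1993.

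[6] E. T. Jaynes, « Prior probabilities », IEEE Trans. Syst. Sci. Cybern. 4, 1968.

[7] B. Chor and E. Kushilevitz, « Secret sharing over infinite domains », J. Cryptology 6, 1993.

[8] R. C.-W. Phan and S. Vaudenay, « On the impossibility of strong encryption over $\aleph_0$ », IWCC 2009, LNCS 5557.

[9] L. Csirmaz, « Infinite probabilistic secret sharing », Kybernetika 59, 2023.

[10] B. de Finetti, *Probability, Induction and Statistics*, Wiley, 1972.

[11] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, 1965.

[12] T. M. Cover, « Pick the largest number », in *Open Problems in Communication and Computation*, Springer, 1987.

[13] M. J. Fischer, M. S. Paterson and C. Rackoff, « Secret bit transmission using a random deal of cards », in *Distributed Computing and Cryptography*, AMS, 1991.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, « An information statistics approach to data stream and communication complexity », J. Comput. Syst. Sci. 68, 2004.

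[15] P. Erdős and R. Rado, « A combinatorial theorem », J. London Math. Soc. 25, 1950.

[16] T. Tsankov, « Non-singular and probability measure-preserving actions of infinite permutation groups », arXiv:2411.04716.

[17] M. I. Kadec and A. Pełczyński, « Bases, lacunary sequences and complemented subspaces in the spaces $L_p$ », Studia Math. 21, 1962.

[18] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[19] J. Komlós, « A generalization of a problem of Steinhaus », Acta Math. Acad. Sci. Hungar. 18, 1967.
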